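\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{lemma}{Lemma}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{On the consistency of the corrected autocorrelations of illiquid stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency of the autocorrelations proposed by Ra\"{\i}ssi (2020) for
illiquid stocks is revisited, with both the variance and the zero returns
probability moving over time. A short and elementary proof is given. It rests on
the fact that the ratio of kernel estimators in the correction lies between 0
and 1. No strong law, covariance inequality or bias expansion is needed, and the
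smoothness, mixing and bandwidth conditions are relaxed. The asymptotic normality
and the limit of the accompanying index are deduced.
\end{abstract}

\textit{JEL Classification:} C13; C14; C22.

\section{Introduction}

The autocorrelations of daily returns are among the first statistics computed for
a financial asset, whether to assess market efficiency or to choose a linear
model. When the asset is illiquid, many returns are exactly zero, and these
statistics no longer measure the link between price changes. For stationary data,
the remedy is the rescaling used for missing observations (see Parzen (1963),
Dunsmuir and Robinson (1981) or Stoffer and Toloi (1992)). Ra\"{\i}ssi (2020)
showed that this remedy can fail when the variance and the zero returns
probability both vary, and introduced a kernel-based correction,
$\widehat{\Gamma}_{vpr}(m)$. The main result of that paper, its Proposition 3.3,
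is that this estimator is consistent.\footnote{All numbering refers to the arXiv
version, the only one we have consulted.}

The only earlier proof we know is the original one. It handles the sample moments
with the strong law of Hansen (1991). It then derives a rate for each kernel
estimator, using the inequality of Davydov (1968), a lemma of Xu and Phillips
(2008) and an integral expansion of the bias (see also Ra\"{\i}ssi (2022) for this
expansion). Finally, these rates are inserted in an average of ratios. Since they
are obtained at a single date, this last step calls for a further argument, which
is not given there, to control the denominators at all dates, including those near
a break or an end of the sample.

The point of the present note is that the denominators need not be controlled.
Each ratio is a weighted mean of zeros and ones, so that it is bounded however
poor the two kernel estimators are. It is then enough to have convergence in
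probability at almost every rescaled date, with no rate and no uniformity. The
breaks and the end points form a null set, and dominated convergence does the
rest. One weak law, proved in a few lines from the definition of the mixing
coefficients, serves for both the kernel estimators and the sample moments.

The ingredients are classical, and only their use for this problem is claimed as
new. The weak law is a weighted form of known results (see Andrews (1988) and
Hansen (2019)). We prove it by integrating over level sets, the device behind
Hoeffding's covariance identity and the inequality of Rio (1993). The boundedness
of local averages is a basic tool in nonparametric regression (see Stone (1977)).
Fixing a rescaled date is usual for time-varying variances (see Xu and Phillips
(2008)), and is also done in the original proof.

The note is organized as follows. The assumptions are listed in Section
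\ref{frame}. Consistency and asymptotic normality are stated in Section
\ref{corr}, where we also show that two points of the original statements have to
be made precise: the sign of the kernel, and the almost sure convergence of the
covariance estimator. Section \ref{index} deals with the index, and Section
\ref{concl} concludes. The proofs follow the references.

We observe returns $r_1,\dots,r_n$, and write $a_t=1_{\{r_t\neq0\}}$. The number
of lags $m$ is fixed, and limits are taken as $n\to\infty$. The symbols $\pto$ and
$\dto$ stand for convergence in probability and in distribution, and
$\|X\|_q=(E|X|^q)^{1/q}$. A ratio with a zero denominator is set to zero.

\section{The theoretical framework}
\label{frame}

The model is $r_t=\sigma_t\epsilon_t$, with $\sigma_t$ deterministic. All the
variables may depend on $n$, although this is not shown in the notation.

\begin{assumption}[Time-varying variance]\label{var}
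We have $\sigma_t=v(t/n)$, where $v$ is bounded, strictly positive and almost
everywhere continuous on $(0,1]$.
\end{assumption}

\begin{assumption}[Time-varying probabilities]\label{prob}
For $0\leq h\leq m$ and $h<t\leq n$, we have $P(a_ta_{t-h}=1)=g_h(t/n)$, where
$g_h$ is strictly positive and almost everywhere continuous on $(0,1]$.
\end{assumption}

In Ra\"{\i}ssi (2020) these functions are piecewise Lipschitz, and the $g_h$ are
bounded away from zero.

\begin{assumption}[Identifiability]\label{ident}
For $0\leq h\leq m$, the quantity
$\rho_\epsilon(h)=E(\epsilon_t\epsilon_{t-h}|a_ta_{t-h}=1)$ depends on neither $t$
nor $n$, and $\rho_\epsilon(0)=1$.
\end{assumption}

The parameter of interest is
$\Gamma_\epsilon(m)=(\rho_\epsilon(1),\dots,\rho_\epsilon(m))'$. The constancy of
$\rho_\epsilon(h)$, without which this parameter is not defined, is stated in
equation (3) of Ra\"{\i}ssi (2020). It replaces here the conditional stationarity
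assumed in that paper. Since $r_tr_{t-h}$ vanishes when $a_ta_{t-h}=0$, we have
\begin{equation}\label{mean}
E(r_tr_{t-h})=\rho_\epsilon(h)\,\sigma_t\sigma_{t-h}\,g_h(t/n),
\qquad 0\leq h\leq m.
\end{equation}

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $n$, $t$,
$A\in\sigma(\epsilon_u,u\leq t)$ and $B\in\sigma(\epsilon_u,u\geq t+k)$.

\begin{assumption}[Weak dependence]\label{mix}
We have $\alpha(k)\to0$ as $k\to\infty$, and
$\sup_{n,t}\|\epsilon_t\|_{2+2\nu}<\infty$ for some $\nu>0$.
\end{assumption}

\begin{assumption}[Kernel and bandwidth]\label{ker}
The kernel $K$ is a continuous probability density with compact support. The
bandwidth satisfies $b\to0$ and $nb\to\infty$.
\end{assumption}

The original paper has the same moment condition. It also requires
$nb^2\to\infty$, and a mixing rate which implies $\sum_k\alpha(k)<\infty$. On the
sign of $K$, see Remark \ref{sign}. The last assumption is taken from that paper,
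and is not used for consistency.

\begin{assumption}[Martingale difference]\label{md}
We have $E(\epsilon_t|r_l,\,l<t)=0$, and
$\sup_{n,t}\|\epsilon_t\|_{4+4\nu}<\infty$.
\end{assumption}

\section{The corrected serial correlations}
\label{corr}

Let $K_{tj}=K((t-j)/nb)$ for $j\neq t$, $K_{tt}=0$, and
$w_{tj}=K_{tj}/\sum_{i=1}^nK_{ti}$. The probabilities $P(a_t=1)$ and
$P(a_ta_{t-h}=1)$ are estimated by
$$\hat p_t=\sum_{j=1}^nw_{tj}a_j\quad\mbox{and}\quad
\hat p_{t,t-h}=\sum_{j=1+h}^nw_{tj}a_ja_{j-h}.$$
As $a_ja_{j-h}\leq a_j$, we have for every sample and every date
\begin{equation}\label{key}
0\leq\hat p_{t,t-h}/\hat p_t\leq1.
\end{equation}
Introduce
$$\hat\gamma_0(h)=\frac1n\sum_{t=1+h}^nr_tr_{t-h},\qquad
\hat\gamma_{ar^2}(h)=\frac1{n-h}\sum_{t=1+h}^nr_t^2\,
\frac{\hat p_{t,t-h}}{\hat p_t},$$
and $\gamma_{ar^2}(h)=\int_0^1v^2(s)g_h(s)ds>0$. The estimator
$\widehat\Gamma_{vpr}(m)$ multiplies the usual autocorrelation
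$\hat\gamma_0(h)/\hat\gamma_0(0)$ by $\hat\gamma_0(0)/\hat\gamma_{ar^2}(h)$, so
that its components are
$$\hat\rho_{vpr}(h)=\hat\gamma_0(h)/\hat\gamma_{ar^2}(h),\qquad h=1,\dots,m.$$

\subsection{Consistency}

The main result is Proposition 3.3 of Ra\"{\i}ssi (2020), under the above weaker
conditions.

\begin{proposition}\label{main}
Under Assumptions \ref{var}--\ref{ker}, we have
$\widehat\Gamma_{vpr}(m)\pto\Gamma_\epsilon(m)$.
\end{proposition}

The remarks of this section concern the scope of the results. They are justified
at the end of the note, and no proposition depends on them.

\begin{remark}[Sign of the kernel]\label{sign}
The original kernel condition is printed as $0\leq\sup_zK(z)<R$, which we read as
$0\leq K(z)<R$ for all $z$. Taken literally it would allow arbitrary signed
kernels, and the consistency statement would then be false.
\end{remark}

\begin{remark}[Two bandwidths]\label{two}
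The original estimator is defined with one bandwidth, as above, but separate
bandwidths for $\hat p_t$ and $\hat p_{t,t-h}$ are mentioned as an option. Our
propositions cover this option under the original conditions $g_0>c>0$,
$\sum_k\alpha(k)<\infty$ and $nb^2\to\infty$. We suppose here that $K$ has mass on
both sides of the origin, since otherwise the weights at $t=1$ or $t=n$ are $0/0$.
\end{remark}

\subsection{Asymptotic normality}

Let $\Upsilon_t=(r_tr_{t-1},\dots,r_tr_{t-m})'$,
$\widehat\Sigma=n^{-1}\sum_{t=1+m}^n\Upsilon_t\Upsilon_t'$, and let $D$ be the
diagonal matrix with entries $\gamma_{ar^2}(1),\dots,\gamma_{ar^2}(m)$. As in
Proposition 3.4 of Ra\"{\i}ssi (2020), the limit
$\Sigma=\lim_nE(\widehat\Sigma)$ is supposed to exist. The matrix
$D^{-1}\Sigma D^{-1}$ is the one written $\Phi_\gamma\Sigma_{vpr}\Phi_\gamma$
there.

\begin{proposition}\label{clt}
Under Assumptions \ref{var}--\ref{md}, we have
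$$n^{1/2}\widehat\Gamma_{vpr}(m)\dto\mathcal N(0,D^{-1}\Sigma D^{-1})
\quad\mbox{and}\quad\widehat\Sigma\pto\Sigma.$$
The second convergence is almost sure if $(\epsilon_t)$ does not depend on $n$,
$\sum_k\alpha(k)<\infty$, and $v$ has bounded variation.
\end{proposition}

\begin{remark}[Almost sure convergence]\label{as}
The last two conditions hold in the original framework, where the almost sure
convergence of $\widehat\Sigma$ is asserted without the first. However, a
time-varying $g_0$ makes $(\epsilon_t)$ a triangular array, and the assumptions
say nothing on the joint law of its rows. For general arrays the almost sure
assertion is false. Convergence in probability is what confidence bounds require.
\end{remark}

\section{The index for choosing a correction}
\label{index}

To decide whether the kernel correction is needed, Ra\"{\i}ssi (2020) uses
$$\hat\kappa_m=\sum_{h=1}^m\left(\frac{\hat\gamma_0(0)}{\hat\gamma_{ar^2}(h)}
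-\frac{n^{-1}\sum_{t=1}^na_t}{(n-h)^{-1}\sum_{t=1+h}^na_ta_{t-h}}\right)^2.$$
Propositions 4.1 and 4.2 of that paper are the cases $\Delta=0$ and $\Delta>0$ of
the following statement.

\begin{proposition}\label{ind}
Under Assumptions \ref{var}--\ref{ker}, we have
$$\hat\kappa_m\pto\Delta:=\sum_{h=1}^m
\left(\frac{\gamma_{ar^2}(0)}{\gamma_{ar^2}(h)}
-\frac{\int_0^1g_0(s)ds}{\int_0^1g_h(s)ds}\right)^2.$$
\end{proposition}

\section{Conclusion}
\label{concl}

The correction for illiquid stocks looks like an inverse probability weighting,
for which small denominators are the usual difficulty. In fact its weights are
estimated conditional probabilities, and stay in $[0,1]$. Consistency therefore
follows from a weak law and dominated convergence. Abrupt breaks need no separate
treatment, and the mixing coefficients may decrease arbitrarily slowly.

\section*{References}
\begin{description}
\item[]{\sc Andrews, D.W.K.} (1988) Laws of large numbers for dependent
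non-identically distributed random variables. \textit{Econometric Theory} 4,
458-467.
\item[]{\sc Davydov, Y.A.} (1968) Convergence of distributions generated by
stationary stochastic processes. \textit{Theory of Probability and its
Applications} 13, 691-696.
\item[]{\sc Dunsmuir, W., and Robinson, P.M.} (1981) Estimation of time series
models in the presence of missing data. \textit{Journal of the American
Statistical Association} 76, 560-568.
\item[]{\sc Hansen, B.E.} (1991) Strong laws for dependent heterogeneous
processes. \textit{Econometric Theory} 7, 213-221.
\item[]{\sc Hansen, B.E.} (2019) A weak law of large numbers under weak mixing.
Working paper, University of Wisconsin.
\item[]{\sc McLeish, D.L.} (1974) Dependent central limit theorems and invariance
principles. \textit{Annals of Probability} 2, 620-628.
\item[]{\sc Parzen, E.} (1963) On spectral analysis with missing observations and
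amplitude modulation. \textit{Sankhya Series A} 25, 383-392.
\item[]{\sc Ra\"{\i}ssi, H.} (2020) On the correlation analysis of illiquid
stocks. arXiv:2008.06168.
\item[]{\sc Ra\"{\i}ssi, H.} (2022) On the dependence structure of the trade/no
trade sequence of illiquid assets. arXiv:2203.08223.
\item[]{\sc Rio, E.} (1993) Covariance inequalities for strongly mixing processes.
\textit{Annales de l'Institut Henri Poincar\'e (B)} 29, 587-597.
\item[]{\sc Stoffer, D.S., and Toloi, C.M.C.} (1992) A note on the
Ljung-Box-Pierce portmanteau statistic with missing data. \textit{Statistics and
Probability Letters} 13, 391-396.
\item[]{\sc Stone, C.J.} (1977) Consistent nonparametric regression.
\textit{Annals of Statistics} 5, 595-620.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of
autoregressive models with time-varying variances. \textit{Journal of
Econometrics} 142, 265-280.
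\end{description}

\section*{Proofs}

The letter $C$ denotes finite constants that depend on neither $n$ nor $t$.

\begin{lemma}
For $1\leq t\leq n$, let $X_t$ be a function of
$(\epsilon_{t-m},\dots,\epsilon_t)$, with $\sup_{n,t}\|X_t\|_{1+\nu}<\infty$. Let
$w_t\geq0$ be non-random weights with $\sum_tw_t=1$ and $\max_tw_t\to0$. If
$\alpha(k)\to0$, then $E|\sum_tw_t(X_t-EX_t)|\to0$.
\end{lemma}

\begin{proof}
Taking positive and negative parts, we may suppose that $X_t\geq0$. Then
$X_t=\int_0^\infty1_{\{X_t>x\}}dx$, so the sum equals $\int_0^\infty S_n(x)dx$,
where
$$S_n(x)=\sum_tw_t\left(1_{\{X_t>x\}}-P(X_t>x)\right).$$
By the definition of $\alpha$, two of these indicators at least $k+m$ dates apart
have covariance at most $\alpha(k)$. Bounding the other covariances by 1 gives
$$ES_n(x)^2\leq\alpha(k)+2(k+m)\max_tw_t.$$
As $k$ is arbitrary, $E|S_n(x)|\to0$. By Markov's inequality,
$E|S_n(x)|\leq2\max_tP(X_t>x)\leq C\min(1,x^{-1-\nu})$. Hence
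$\int_0^\infty E|S_n(x)|dx\to0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Fix $0\leq h\leq m$. For $t>h$, put $\hat q_t=\hat p_{t,t-h}/\hat p_t$ and
$$q_t=g_h(t/n)/g_0(t/n)=P(a_{t-h}=1|a_t=1).$$
By (\ref{key}), both lie in $[0,1]$. Terms with $t\leq h$ are taken to be zero.

Let $s\in(0,1)$ be a continuity point of $v$, $g_0$ and $g_h$, and take
$t=\lceil ns\rceil$. The kernel is bounded, and exceeds a positive constant on
some interval. Since $nb\to\infty$, the number of points $(t-j)/nb$ in that
interval tends to infinity, so $\max_jw_{tj}\to0$. Also $w_{tj}=0$ unless
$|j/n-s|\leq Cb$, so $E\hat p_t\to g_0(s)>0$ and $E\hat p_{t,t-h}\to g_h(s)$. By
the Lemma, $\hat p_t$ and $\hat p_{t,t-h}$ have these same limits in probability.
Thus $\hat q_t-q_t\pto0$, and \emph{since this difference is bounded}, all its
moments tend to zero. H\"older's inequality and (\ref{mean}) now give
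\begin{align*}
E\left(r_t^2|\hat q_t-q_t|\right)
&\leq\|r_t^2\|_{1+\nu}\,\|\hat q_t-q_t\|_{1+1/\nu}\to0,\\
E(r_t^2q_t)&=\sigma_t^2g_h(t/n)\to v^2(s)g_h(s),\\
E(r_tr_{t-h})&\to\rho_\epsilon(h)v^2(s)g_h(s).
\end{align*}

These limits hold for almost every $s$, and the three expectations are bounded
uniformly in $n$ and $t$. For any numbers $c_t$ we have
\begin{equation}\label{avg}
\frac1n\sum_{t=1}^nc_t=\int_0^1c_{\lceil ns\rceil}\,ds.
\end{equation}
By dominated convergence, the averages over $t$ of the three expectations
therefore tend to $0$, $\gamma_{ar^2}(h)$ and $\rho_\epsilon(h)\gamma_{ar^2}(h)$.
The first limit shows that
$\hat\gamma_{ar^2}(h)=(n-h)^{-1}\sum_tr_t^2q_t+o_p(1)$. The other two, and the
Lemma with $w_t=1/n$ applied to $r_t^2q_t$ and $r_tr_{t-h}$, then yield
\begin{equation}\label{lim}
\hat\gamma_{ar^2}(h)\pto\gamma_{ar^2}(h),\qquad
\hat\gamma_0(h)\pto\rho_\epsilon(h)\gamma_{ar^2}(h).
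\end{equation}
Taking the ratio ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clt}]
The entries of $\Upsilon_t\Upsilon_t'$ are bounded in $L^{1+\nu}$, so
$\widehat\Sigma\pto\Sigma$ by the Lemma. We use Theorem 2.3 of McLeish (1974) in
the following form: if a martingale difference array $(\xi_t)$ satisfies
$E\max_t\xi_t^2\to0$ and $\sum_t\xi_t^2\pto\tau^2$ for a constant $\tau^2>0$, then
$\sum_t\xi_t\dto\mathcal N(0,\tau^2)$. For $\lambda\in\mathbb R^m$, take
$\xi_t=n^{-1/2}\lambda'\Upsilon_t$, $m<t\leq n$. Then
$\sum_t\xi_t^2\pto\lambda'\Sigma\lambda$ and
$$E\max_t\xi_t^2\leq\Big(\sum_tE|\xi_t|^{2+2\nu}\Big)^{1/(1+\nu)}
\leq Cn^{-\nu/(1+\nu)}.$$
Hence $\sum_t\xi_t\dto\mathcal N(0,\lambda'\Sigma\lambda)$. This also holds when
$\lambda'\Sigma\lambda=0$, as the variance of the sum then tends to zero. It
follows that
$n^{1/2}(\hat\gamma_0(1),\dots,\hat\gamma_0(m))'\dto\mathcal N(0,\Sigma)$, and
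(\ref{lim}) with Slutsky's lemma gives the asymptotic normality.

For the almost sure statement, let $X_t$ be the positive or the negative part of
$\epsilon_t^2\epsilon_{t-i}\epsilon_{t-j}$, and $T_n=\sum_{t=1+m}^n(X_t-EX_t)$. In
the proof of the Lemma with $w_t=1/n$, we now have $ES_n(x)^2\leq C/n$, so
$$E|T_n|/n\leq C\int_0^\infty\min(n^{-1/2},x^{-1-\nu})dx\leq Cn^{-\nu/(2+2\nu)}.$$
For $\theta>1$ this is summable along $n=\lfloor\theta^k\rfloor$, so $T_n/n\to0$
a.s.\ along that subsequence. The increments of $T_n$ are at least $-C$, whence
$\limsup_n|T_n|/n\leq C(\theta-1)$. Letting $\theta\downarrow1$ gives $T_n=o(n)$
a.s. The factors $c_t=\sigma_t^2\sigma_{t-i}\sigma_{t-j}$ and their total
variation in $t$ are bounded uniformly in $n$. Summing by parts, we obtain
$|\sum_tc_t(X_t-EX_t)|\leq C\max_{t\leq n}|T_t|=o(n)$ a.s.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ind}]
By the Lemma and (\ref{avg}), $n^{-1}\sum_ta_ta_{t-h}\pto\int_0^1g_h(s)ds$ for
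$0\leq h\leq m$. Combine this with (\ref{lim}).
\end{proof}

\begin{proof}[Proof of Remark \ref{sign}]
Take $v=1$, and let $(\epsilon_t)$ be the symmetric stationary Markov chain on
$\{-1,1\}$ with $\rho_\epsilon(1)=1/2$. Let $K(z)=\frac34(1-z^2)(1+4z)$ on
$[-1,1]$, and zero elsewhere. Write $N=nb$ and $d_t(N)=\sum_jK_{tj}$. If no
$d_t(N)$ vanishes, then
$$|\hat\gamma_0(1)|\leq1,\qquad
\hat\gamma_{ar^2}(1)=1-\frac1{n-1}\sum_{t=2}^n\frac{K((t-1)/N)}{d_t(N)}.$$
Let $n$ be large, $k=\lfloor n^{2/3}\rfloor$ and $k\leq N\leq10k$. For $0<z<1$,
both $K(z)$ and $K(z)+K(-z)$ are positive. So $d_t(N)$ is strictly increasing in
$t$ for $t<N+1$, and positive for $t\geq N+1$. In particular $d_{k+1}(k)>0$, while
$d_{k+1}(10k)<0$ because $\int_{-1}^{1/10}K(z)dz<0$. Let $N_0$ be the first zero
of $d_{k+1}$ in $(k,10k)$. No other $d_t$ vanishes at $N_0$, and $K(k/N_0)>0$.
Hence $|\hat\gamma_{ar^2}(1)|\geq n$ for some non-random $N$ slightly below $N_0$.
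This choice satisfies $b\to0$ and $nb^2\to\infty$, yet
$\hat\rho_{vpr}(1)\to0\neq\rho_\epsilon(1)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{two}]
It suffices to find $\eta\in(0,1)$ with $P(\min_t\hat p_t\geq\eta)\to1$. Indeed
$\hat q_t=\min(\hat q_t,1/\eta)$ on this event, and the proof of (\ref{lim})
applies to the latter bounded ratio. Let $b$ be the bandwidth of $\hat p_t$.
Choose $\delta>0$ such that $K\geq\delta$ on an interval of length $3\delta$ in
each open half-line, and cut the sample into blocks of
$\ell=\lfloor\delta nb\rfloor$ dates, ignoring the remainder. For large $n$, every
$t$ has a whole block on which $K_{tj}\geq\delta$. The sum of the $a_j$ over a
block has mean at least $c\ell$ and variance at most $C\ell$. By Chebyshev's
inequality, all these sums exceed $c\ell/2$, except with probability at most
$Cn/\ell^2\to0$. As $\sum_jK_{tj}\leq Cnb$, we then have
$\min_t\hat p_t\geq\delta c\ell/(2Cnb)$, which is bounded away from zero.
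\end{proof}

\begin{proof}[Proof of Remark \ref{as}]
Take $m=1$, $v=1$ and $\epsilon_t=e_t\{(Z_t+Z_{t-1})/3\}^{1/2}$. Here the $e_t$
are symmetric signs, $P(Z_t>x)=x^{-3}$ for $x\geq1$, and all these variables are
independent and drawn afresh for each $n$. Each row is a stationary 1-dependent
martingale difference with unit variance and a finite fifth moment, so the
original assumptions hold with $\nu=1/4$. We have
$r_t^2r_{t-1}^2\geq Z_{t-1}^2/9$ and $P(\max_{1\leq t<n}Z_t>n^{2/3})\sim1/n$. By
the second Borel--Cantelli lemma, almost surely $\widehat\Sigma\geq n^{1/3}/9$ for
infinitely many $n$.
\end{proof}

\end{document}
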